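\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bS}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\Ind}{\operatorname{Ind}_{\ZZ_2}}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\signrk}{signrk}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\wid}{width}

\title{Index, List Replicability, and Sign-Rank:\\ A Sharp Inequality and Exact Thresholds}
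\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ZZ_2$-index and the list replicability number $\LR$ both bound sign-rank from below. Blondal, Hatami, Hatami, Lalov, and Tretiak proved that the index is at most $2\LR-1$. They deduced that an $N\times N$ sign matrix can have $\LR\le3$, index at most $5$, and sign-rank $\Omega(N^{1/4})$.

We strengthen both results. Every finite total class has index at most $2\LR-2$, and equality occurs at every value of $\LR$. There are $N\times N$ sign matrices with $\LR=3$, index $2$, and sign-rank $\Omega(N^{1/3})$, whereas lowering either of the first two numbers forces bounded sign-rank. Finally, for every large fixed $L$, the largest sign-rank compatible with $\LR\le L$ lies between $\Omega(N^{1-2/(L-2)})$ and $O(N^{1-1/(L-1)})$.
\end{abstract}

\section{Introduction}

This paper determines how large the $\ZZ_2$-index can be for a given list replicability number, and the exact point at which each of these parameters stops controlling sign-rank. Unless stated otherwise, a concept class $\cC\subseteq\{\pm1\}^{\cX}$ is nonempty and total, and its domain is finite and nonempty. We identify a sign matrix with the class of its rows.

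\paragraph{Sign-rank.}
For a sign matrix $A$, the number $\signrk(A)$ is the least $d$ such that $A_{c,x}=\sign\inp{u_c}{v_x}$ for some vectors $u_c,v_x\in\RR^d$.

\paragraph{The $\ZZ_2$-index.}
Let $\Delta_\cC$ be the set of distributions on $\cX\times\{\pm1\}$ whose support is labelled correctly by some concept of $\cC$. These \emph{realizable} distributions form a simplicial complex. Write $-\mu$ for $\mu$ with all labels reversed, and put $\cC^\pm=\cC\cup-\cC$. Following Frick, Hosseini, and Vasileuski~\cite{FHV}, $\Ind(\cC)$ is the least $d$ admitting a continuous map $\varphi\colon\Delta_{\cC^\pm}\to\bS^d$ that is \emph{odd}, meaning $\varphi(-\mu)=-\varphi(\mu)$. They showed that $\Ind(\cC)\le\signrk(\cC)-1$.

\paragraph{List replicability.}
The loss of a hypothesis $h\in\{\pm1\}^\cX$ is $\loss_\mu(h)=\Pr_{(x,b)\sim\mu}[h(x)\ne b]$. Let $\LR(\cC,\eps)$ be the least $L$ for which some randomized learner has the following guarantee~\cite{CMY,DPVV}. For every $\delta>0$ there is a sample size at which, for each $\mu\in\Delta_\cC$, the output falls with probability at least $1-\delta$ in a list, depending on $\mu$, of at most $L$ hypotheses of loss at most $\eps$. Put $\LR(\cC)=\sup_{\eps>0}\LR(\cC,\eps)$. It is known that $\LR(\cC)\le\signrk(\cC)$~\cite{Bmargin}.

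\paragraph{The known comparison.}
Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite[Theorems 1.1 and 3.1]{BHHLT} proved
\begin{equation}\label{eq:old}
\Ind(\cC)\le2\LR(\cC,\eps)-1\qquad(0<\eps<1/2).
\end{equation}
They then showed that the $N\times N$ incidence matrix of a projective plane has $\LR\le3$, and hence index at most $5$~\cite[Theorem 1.2]{BHHLT}. Its sign-rank is at least $N^{1/4}$~\cite{AMY}. Zhang~\cite{Zhang} later found that its index is exactly $4$ when the plane has order at least $4$. A separation at smaller index therefore needs different matrices.

\subsection{Our results}

\subsubsection{The sharp inequality between index and list replicability.}

Our first theorem replaces \eqref{eq:old} by the best possible bound.

\begin{theorem}[Sharp index bound]\label{thm:sharp}
For every concept class $\cC$ and every $0<\eps<1/2$,
\[
\Ind(\cC)\le2\LR(\cC,\eps)-2\le 2\LR(\cC)-2.
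\]
For every $L\ge1$, some class has $\LR(\cC)=L$ and $\Ind(\cC)=2L-2$.
\end{theorem}

Inequality \eqref{eq:old} also holds for partial classes, for which Theorem~\ref{thm:sharp} is false (Remark~\ref{rem:partial}). The proof must therefore use totality.

\subsubsection{A separation at the smallest possible parameters.}

\begin{theorem}[Polynomial sign-rank at index two]\label{thm:two}
For every sufficiently large $N$ there is an $N\times N$ sign matrix $A$ with
\[
\Ind(A)=2,\qquad\LR(A)=3,\qquad\signrk(A)=\Omega(N^{1/3}).
\]
\end{theorem}

Neither the $2$ nor the $3$ can be lowered.

\begin{proposition}[Below the thresholds]\label{prop:below}
If $\Ind(A)\le1$, then $\signrk(A)=\Ind(A)+1$. If $\LR(A)\le2$, then $\signrk(A)\le6$.
\end{proposition}

\subsubsection{Nearly linear sign-rank.}

Let $S_{\rm LR}(N,L)$ be the largest sign-rank of an $N\times N$ sign matrix with $\LR\le L$. Define $S_{\rm Ind}(N,k)$ in the same way for index at most $k$. Below, $L$ and $k$ are fixed and $N\to\infty$.

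\begin{theorem}[The trade-off]\label{thm:trade}
For all $L\ge3$ and $k\ge2$,
\[
S_{\rm LR}(N,L)=O\big(N^{1-\frac1{L-1}}\big),\qquad
S_{\rm Ind}(N,k)=O\big(N^{1-\frac1k}\big).
\]
For all $L$ and $k$ larger than an absolute constant,
\[
S_{\rm LR}(N,L)=\Omega\big(N^{1-\frac2{L-2}}\big),\qquad
S_{\rm Ind}(N,k)=\Omega\big(N^{1-\frac4{k-3}}\big).
\]
\end{theorem}

A simpler form of the argument covers small parameters. Let $z(N,r)$ be the maximum number of edges in a $K_{r,r}$-free bipartite graph with $N$ vertices on each side.

\begin{proposition}\label{prop:zar}
For $r\ge2$, some $N\times N$ sign matrix has $\LR\le2r-1$, index at most $4r-4$, and sign-rank greater than $z(N,r)/(16N)$.
\end{proposition}

For example, $z(N,3)=\Omega(N^{5/3})$~\cite{Brown}, so lists of size five allow sign-rank $\Omega(N^{2/3})$. In general $z(N,r)=\Omega(N^{2-2/(r+1)})$~\cite{ES}. Together with Theorems~\ref{thm:two} and~\ref{thm:trade}, this gives $S_{\rm LR}(N,L)=N^{1-\Theta(1/L)}$ for all $L\ge3$ and $S_{\rm Ind}(N,k)=N^{1-\Theta(1/k)}$ for all $k\ge2$.

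\subsection{Technical overview}

\paragraph{Saving the last dimension.}
A learner with list size $d+1$ maps $\Delta_\cC$ to a $d$-dimensional complex $Z$. Running it on both $\mu$ and $-\mu$ maps $D=\Delta_\cC\cap-\Delta_\cC$ to $Z\times Z$, which yields an odd map $D\to\bS^{2d}$. The difficulty is to extend this map without enlarging the sphere. Fix one concept $c$. It has loss at most $1/2$ on $\mu$ or on $-\mu$, and the set of distributions on which it has such loss can be contracted to a point. After the contraction our map factors through a $d$-dimensional space. It is then null-homotopic, so it extends.

\paragraph{Filling in incidences.}
Record whether each of $N$ points lies above or below each of $N$ lines in the real plane. We show that the entries at incidences can be filled in \emph{arbitrarily} while keeping the index at most $2$ and the list size at most $3$. There can be $\Omega(N^{4/3})$ incidences, which gives too many fillings for all to have small sign-rank.

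\paragraph{Learning sparse matrices.}
For Theorem~\ref{thm:trade} the free entries are the edges of a random graph. Samples with fewer than $r$ positive examples are memorized, which costs $r-1$ dimensions. Any other sample leaves few consistent rows. The sets of rows that arise form a complex whose high-dimensional faces fall into clusters of size $O(r^2)$. We map each cluster to dimension $r-1$ and glue the maps at no further cost. The resulting list size is $2r$.

\subsection{Related work}

\paragraph{Sign-rank by counting.}
Counting lower bounds originate with Alon, Frankl, and R\"odl~\cite{AFR}. Ben-David, Eiron, and Simon~\cite{BES} applied them to subgraphs of Zarankiewicz graphs to separate sign-rank from VC dimension, and Alon, Moran, and Yehudayoff~\cite{AMY} sharpened that separation. Up to a logarithm, the sign-rank bound of Proposition~\ref{prop:zar} at list size three is implicit in~\cite{AMY}. Combining~\cite{BES} with the star-number bound of~\cite{BHHLT} would give an exponent of about $1-44/L$, compared with $1-2/(L-2)$ here.

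Hatami, Hatami, Pires, Tao, and Zhao~\cite{HHPTZ} counted subsets of a Szemer\'edi--Trotter configuration to obtain matrices with large monochromatic rectangles and large sign-rank. We borrow this source of free entries, but give the other entries their above/below signs. Resolving degeneracies independently is also a classical way to count pseudoline arrangements~\cite[Section 6.2]{Mat02}. For \emph{partial} matrices, index $1$ already permits sign-rank $\Omega(\sqrt N)$~\cite{FHV}.

\paragraph{Topological methods.}
Deleted products go back to van Kampen; see~\cite{Mat03}. The exact overlap needed to cover a sphere by antipodal-free sets is treated in~\cite{STV,CCMY}. Theorem~\ref{thm:sharp} differs in that $\Delta_\cC$ need not contain an antipodal sphere, and in that it bounds the index.

\paragraph{List replicability.}
The passage between learners and covers comes from~\cite{CMY,CCMY,Bext}. Our notion of width adapts the face width of Zhang~\cite{Zhang}, who also derives learners from maps into skeleta of a cube. Zhang proved $\LR=O(\log m\log n)$ for $m\times n$ matrices. We need only a crude polylogarithmic bound, and include a proof (Lemma~\ref{lem:small}).

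\subsection{Concluding remarks and open problems}

The inequality in Theorem~\ref{thm:sharp} and the two thresholds are exact. The exponents of $N$ are in general not determined.

\begin{problem}
Where between $N^{1/3}$ and $N^{1/2}$ does $S_{\rm Ind}(N,2)$ lie? Is $S_{\rm LR}(N,L)=N^{1-(2+o(1))/L}$ as $L$ grows?
\end{problem}

Unlike projective planes, our separating matrices are found by counting.

\begin{problem}
Construct explicit sign matrices of index $2$ and polynomial sign-rank.
\end{problem}

\section{Preliminaries}

All maps between spaces are continuous. We use standard facts about finite cell complexes, in particular the homotopy extension property of a complex and a subcomplex.

\subsection{Sign-rank and VC dimension}

We quote two results.

\begin{theorem}[{\cite[Theorems 2 and 5]{AMY}}]\label{thm:amy}
A sign matrix of VC dimension at most $1$ has sign-rank at most $3$. For fixed $d\ge2$, an $N\times N$ sign matrix of VC dimension at most $d$ has sign-rank $O(N^{1-1/d})$.
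\end{theorem}

A class is \emph{extremal} if each set that it shatters is shattered by concepts that coincide outside that set. Hamming balls and faces of the cube are extremal.

\begin{theorem}[\cite{Bext}]\label{thm:ext}
An extremal class $\cC\ne\{\pm1\}^\cX$ has $\LR(\cC)=\VC(\cC)+1$.
\end{theorem}

The next lemma is the counting argument of~\cite{AFR}, restricted to a set of entries.

\begin{lemma}\label{lem:count}
Every set $E\subseteq[N]\times[N]$ can be assigned signs so that all $N\times N$ sign matrices extending the assignment have sign-rank greater than $|E|/(16N)$.
\end{lemma}

\begin{proof}
Let $m=|E|$ and $\rho=\lfloor m/(16N)\rfloor$. We may assume $\rho\ge1$. The entries of a matrix of rank at most $\rho$ are quadratic polynomials in $\ell=2N\rho$ variables. By Warren's theorem~\cite{Warren}, $m\ge\ell$ quadratics in $\ell$ variables have at most $(8em/\ell)^\ell$ sign patterns without zeros. Since $m/\ell\ge8$ and $8et<2^t$ for $t\ge8$, this is less than $2^m$. Choose a pattern that does not occur.
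\end{proof}

\subsection{Marked spaces and width}

\begin{definition}[Width]
A \emph{marked space} is a compact metric space $Y$ with two disjoint closed subsets $Y_x^{+},Y_x^{-}$ for each $x\in\cX$. A map $Y\to Z$ is \emph{marked} if it sends each $Y_x^b$ into $Z_x^b$. Let $Q^{(d)}$ be the $d$-skeleton of $[-1,1]^\cX$, marked by the sets $\{y:y_x=b\}$. The \emph{width} of $Y$ is the least $d\ge0$ for which there is a marked map $Y\to Q^{(d)}$.
\end{definition}

\begin{lemma}\label{lem:width}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\wid(Y)\le d$.
\item[(ii)] Some map $f$ from $Y$ to a compact polyhedron $Z$ of dimension at most $d$ satisfies $f(Y_x^+)\cap f(Y_x^-)=\emptyset$ for all $x$.
\item[(iii)] Some map $g\colon Y\to\RR^\cX$ satisfies $b\,g_x>0$ on each $Y_x^b$ and has at most $d$ zero coordinates at every point.
\end{enumerate}
The properties in (iii) survive small uniform perturbations of $g$.
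\end{lemma}

\begin{proof}
Clearly (i) implies (ii). Given (ii), choose a Lipschitz map $\gamma\colon Z\to\RR^\cX$ with $\gamma_x=b$ on $f(Y_x^b)$. The projection of $\gamma(Z)$ to any $d+1$ coordinates has measure zero. Hence $g=\gamma\circ f-a$ satisfies (iii) for almost every $a\in(-1,1)^\cX$.

Given (iii), compactness provides $\eta>0$ such that $b\,g_x\ge\eta$ on $Y_x^b$ and, at every point, at most $d$ coordinates have absolute value below $\eta$. This proves the last assertion. Truncating each coordinate of $g/\eta$ to $[-1,1]$ proves (i).
\end{proof}

\subsection{From width to list replicability}

Call a nonempty set $\sigma\subseteq\cX\times\{\pm1\}$ a \emph{pattern} of $\cC$ if some concept labels it correctly. Let $P_\cC$ be the space of probability vectors supported on chains of patterns under inclusion. This is the barycentric subdivision of $\Delta_\cC$. We mark it by letting $(P_\cC)_x^b$ consist of the vectors supported on patterns that contain $(x,b)$.

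\begin{lemma}\label{lem:learn}
$\LR(\cC)\le\wid(P_\cC)+1$.
\end{lemma}

\begin{proof}
Let $f\colon P_\cC\to Q^{(d)}$ be marked, let $0<\eps<1$, and put $\tau=\eps/|\cX|$. For $\mu\in\Delta_\cC$, let $\rho(\mu)\in P_\cC$ be the law of $\{(x,b):\mu(x,b)>s\}$ for $s$ uniform in $[0,\tau]$. These sets are nonempty because $\tau<1/|\cX|$. The map $\rho$ is continuous, and $\mu(x,b)>\tau$ implies $f(\rho(\mu))_x=b$.

Triangulate $Q^{(d)}$ without new vertices, so that its cubes are subcomplexes. The barycentric coordinates of $f(\rho(\mu))$ form a distribution $\phi(\mu)$ on at most $d+1$ hypotheses. Each is correct on all examples of mass greater than $\tau$, and so has loss at most $\eps$.

The learner computes the empirical distribution $\widehat\mu$ and draws its output from $\phi(\widehat\mu)$. The map $\phi$ is uniformly continuous, and $\widehat\mu\to\mu$ in probability, uniformly in $\mu$. So the output lies in the support of $\phi(\mu)$ with probability tending to $1$ uniformly.
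\end{proof}

\section{The sharp bound on index}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $L=\LR(\cC,\eps)$, $d=L-1$, $Y=\Delta_\cC$, and $D=Y\cap-Y$. Note that $D$ is a subcomplex of $Y$. It suffices to find a map $\varphi\colon Y\to\bS^{2d}$ whose restriction to $D$ is odd. The rule $\varphi(-\mu)=-\varphi(\mu)$ then extends it to an odd map on $Y\cup-Y=\Delta_{\cC^\pm}$.

\medskip\noindent\textbf{Step 1: the learner gives a map to dimension $d$.}
This step follows~\cite{CMY}. Fix $0<\delta<1/(L+1)$ and a corresponding sample size. The probability $p_h(\mu)$ of the output $h$ is continuous in $\mu$. It is at most $\delta$ if $h$ is not in the list of $\mu$. For some $h$ in the list it is at least $(1-\delta)/L>\delta$. Normalize the numbers $\max\{p_h(\mu)-\delta,0\}$ to have sum one. This gives a map
\[
F\colon Y\to Z,
\]
where $Z$ is the $d$-skeleton of the simplex with vertex set $\{\pm1\}^\cX$. Every hypothesis in the support of $F(\mu)$ has loss less than $1/2$ on $\mu$. Since
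\begin{equation}\label{eq:loss}
\loss_\mu(h)+\loss_{-\mu}(h)=1\qquad\text{for all }h\in\{\pm1\}^\cX,
\end{equation}
the points $F(\mu)$ and $F(-\mu)$ have disjoint supports whenever $\mu\in D$.

\medskip\noindent\textbf{Step 2: one concept gives a contraction.}
Fix $c\in\cC$ and let $B=\{\mu\in Y:\loss_\mu(c)\le1/2\}$. By \eqref{eq:loss},
\begin{equation}\label{eq:half}
\mu\in B\ \text{ or }\ -\mu\in B\qquad\text{for every }\mu\in D.
\end{equation}
Move each $\mu\in B$ along a straight line to its conditional distribution on the examples that $c$ labels correctly. This is continuous, because those examples have mass at least $1/2$. It stays in $Y$, because the support does not grow. It ends in the simplex $\Delta_{\{c\}}\subseteq Y$, which we then contract to a point $\mu_0$.

The loss of $c$ is affine on each simplex, so $B$ is a subcomplex of a subdivision of $Y$. Homotopy extension gives maps $H_t\colon Y\to Y$, $0\le t\le1$, forming a homotopy with $H_0=\mathrm{id}$ and $H_1(B)=\{\mu_0\}$. Put $z_0=F(\mu_0)$.

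If $d=0$, then $Z$ is discrete, so $F=z_0$ on $B$. For $\mu\in D$, Step 1 and \eqref{eq:half} show that exactly one of $F(\mu)$ and $F(-\mu)$ equals $z_0$. We may take $\varphi=1$ on $F^{-1}(z_0)$ and $\varphi=-1$ elsewhere. From now on $d\ge1$.

\medskip\noindent\textbf{Step 3: an odd map on $D$.}
The deleted product of $Z$ is the subcomplex of $Z\times Z$ formed by the products of two disjoint simplices. Exchanging the factors permutes its cells freely. It has dimension at most $2d$, and $\bS^{2d}$ is $(2d-1)$-connected. Treating one pair of cells at a time, we obtain a map $\Phi$ from the deleted product to $\bS^{2d}$ with $\Phi(z',z)=-\Phi(z,z')$. By the same connectivity, $\Phi$ extends to all of $Z\times Z$. The extension need not have any symmetry. By Step 1,
\[
\varphi_0(\mu)=\Phi\big(F(\mu),F(-\mu)\big)
\]
is an odd map $D\to\bS^{2d}$.

\medskip\noindent\textbf{Step 4: extension to $Y$.}
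On $D$, consider the homotopy
\[
\varphi_t(\mu)=\Phi\big(F(H_t(\mu)),F(H_t(-\mu))\big).
\]
By \eqref{eq:half}, the map $\varphi_1$ factors through $(\{z_0\}\times Z)\cup(Z\times\{z_0\})$. This polyhedron has dimension at most $d<2d$, so every map from it to $\bS^{2d}$ is null-homotopic. Thus $\varphi_0$ is homotopic to a constant. A constant map extends to $Y$, and by homotopy extension so does $\varphi_0$. This proves the inequality.

\medskip\noindent\textbf{Sharpness.}
On a domain of size $2L-1$, let $\cC$ consist of the concepts with at most $L-1$ positive values. Theorem~\ref{thm:ext} gives $\LR(\cC)=L$. The class $\cC^\pm$ is the whole cube, so $\Delta_{\cC^\pm}$ is the sphere $\bS^{2L-2}$ with its antipodal action. Its index is $2L-2$ by the Borsuk--Ulam theorem.
\end{proof}

\begin{remark}\label{rem:partial}
The proof applies to any partial class that contains one total concept. Some such assumption is needed. For the partial class $\{(+,-,\star),(\star,+,-),(-,\star,+)\}$, a single example identifies the target, so $\LR=1$. However, $\Delta_{\cC^\pm}$ is a hexagon, which has index $1$.
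\end{remark}

\section{The thresholds for unbounded sign-rank}

\subsection{Upper bounds on sign-rank}

\begin{lemma}\label{lem:vc}
Fix a column $x_0$ of a sign matrix $A$.
\begin{enumerate}
\item[(a)] If column $x_0$ is constant, then $\VC(A)\le\Ind(A)$.
\item[(b)] For each sign $b$, the rows with value $b$ at $x_0$ have VC dimension at most $\LR(A)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $A$ shatters $S$, then $x_0\notin S$, and the rows together with their negatives shatter $S\cup\{x_0\}$. The realizable distributions on this set form an antipodal sphere of dimension $|S|$. Now apply the Borsuk--Ulam theorem.

(b) If these rows shatter $S$, then their restriction to $S\cup\{x_0\}$ is a facet of the cube. It has list replicability number $|S|+1$ by Theorem~\ref{thm:ext}. Deleting rows or columns cannot increase $\LR$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:trade}]
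Negating rows changes neither index nor sign-rank. So for the index bound we may make a column constant, and then apply Lemma~\ref{lem:vc}(a) and Theorem~\ref{thm:amy}. For the other bound, apply Theorem~\ref{thm:amy} to the two submatrices in Lemma~\ref{lem:vc}(b), repeating rows to make them square. The sign-rank of $A$ is at most the sum of their sign-ranks.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:below}]
If $\LR(A)\le2$, the preceding argument gives $\signrk(A)\le3+3$.

Suppose $\Ind(A)\le1$, and negate rows to make a column constant. Then $\VC(A)\le\Ind(A)$. If the index is $0$, all rows are equal and the sign-rank is $1$. If the index is $1$, the sign-rank is at least $2$, and we must show that it is at most $2$.

Suppose that each of three rows $c_1,c_2,c_3$ differs from both of the others in some column. Using the constant column as well, we find for every $s\in\{\pm1\}^3$ an example $e_s=(x,b)$ with $b\,c_i(x)=s_i$ for all $i$. We choose these so that $e_{-s}=(x,-b)$. Send $y\in\partial[-1,1]^3$ to the law of $e_s$, where $s$ has independent coordinates and mean $y$. On the facet $y_i=\pm1$ this law is realized by $\pm c_i$. We have built an odd map from a $2$-sphere into a space of index $1$, contradicting the Borsuk--Ulam theorem.

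Hence, among any three rows, one is \emph{between} the other two: it agrees with them wherever they agree. Choose rows $a,a'$ at maximum Hamming distance. Hamming distance is additive along betweenness, so every row is between $a$ and $a'$. Negate columns so that $a$ is all positive. For each column, the set of its negative rows omits $a$, and it contains $a'$ unless it is empty. Two incomparable sets of this kind would give a shattered pair of columns. So these sets form a chain. It follows that $A_{c,x}=\sign(\theta_x-t_c)$ for suitable reals $\theta_x,t_c$, and $\signrk(A)\le2$.
\end{proof}

\subsection{Points and lines with arbitrary signs at incidences}

\begin{lemma}\label{lem:fill}
Let $(u_c)$ and $(v_x)$ be finite families of nonzero vectors in $\RR^3$, with no two vectors of the same family parallel. Let $A$ be any sign matrix such that $A_{c,x}=\sign\inp{u_c}{v_x}$ whenever this inner product is nonzero. Then $\Ind(A)\le2$ and $\LR(A)\le3$.
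\end{lemma}

\begin{proof}
Let $\cC$ be the class of $A$ and put $R=\{\pm u_c\}$. The vector $u_c$ represents row $c$, and $-u_c$ represents its negative. For a pattern $\sigma$ of $\cC^\pm$, let $V(\sigma)\subseteq R$ be the nonempty set of vectors whose rows label $\sigma$ correctly. Then
\begin{equation}\label{eq:weak}
\inp{u}{bv_x}\ge0\qquad\text{for all }u\in V(\sigma),\ (x,b)\in\sigma.
\end{equation}

We assign a vector $f(\sigma)$ to each pattern. If $V(\sigma)=\{u\}$, put $f(\sigma)=u$. Otherwise we choose it so that
\begin{equation}\label{eq:strict}
\inp{f(\sigma)}{bv_x}>0\qquad\text{for all }(x,b)\in\sigma.
\end{equation}
To do so, take distinct $u,u'\in V(\sigma)$. They are not opposite, since $\sigma\ne\emptyset$, so they are linearly independent. By \eqref{eq:weak}, $\inp{u+u'}{bv_x}>0$ unless $v_x$ is orthogonal to both. This exception occurs for at most one $(x,b)\in\sigma$, because the vectors $v_x$ are pairwise nonparallel. If it occurs, add a small positive multiple of that $bv_x$ to $u+u'$. This gives \eqref{eq:strict}. We make the choice for one pattern in each pair $\{\sigma,-\sigma\}$ and put $f(-\sigma)=-f(\sigma)$.

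Extend $f$ linearly to an odd map on $P=P_{\cC^\pm}$. Let $p\in P_x^b$. By \eqref{eq:weak} and \eqref{eq:strict}, $\inp{f(p)}{bv_x}\ge0$. If equality holds, then $V(\sigma)$ is a singleton for every $\sigma$ in the support of $p$. These patterns form a chain, so the singleton is always the same. Thus one of the following holds:
\begin{itemize}
\item $\inp{f(p)}{bv_x}>0$;
\item $f(p)$ belongs to $R$, and its row has value $b$ at $x$.
\end{itemize}
Every point of $P$ lies in some $P_x^b$, so $f$ never vanishes. The map $\bar f=f/\|f\|$ into $\bS^2$ is odd, which proves $\Ind(A)\le2$.

Suppose that $\bar f(p)=\bar f(p')$ with $p\in P_x^+$ and $p'\in P_x^-$. The common value is orthogonal to $v_x$, so the second alternative holds for both points. Distinct members of $R$ have distinct directions, so $f(p)=f(p')$. The corresponding row would have both values at $x$, which is impossible. Lemma~\ref{lem:width} now gives $\wid(P)\le2$, and Lemma~\ref{lem:learn} gives $\LR(\cC)\le\LR(\cC^\pm)\le3$.
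\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $q=\lfloor(N/2)^{1/3}\rfloor$. We use the standard grid configuration: the points $(i,j)\in[q]\times[2q^2]$ and the lines $j=\alpha i+\beta$ with $\alpha\in[q]$ and $\beta\in[q^2]$. Each line contains $q$ of the points, so there are $q^4$ incidences. Add further distinct points and distinct nonvertical lines until there are $N$ of each.

Represent a line by $(-\alpha,1,-\beta)$ and a point by $(i,j,1)$. These families satisfy the hypothesis of Lemma~\ref{lem:fill}, and the inner product vanishes exactly at incidences. Give the incidences the signs supplied by Lemma~\ref{lem:count}. Give every other entry the sign of its inner product. The resulting matrix has index at most $2$, $\LR\le3$, and sign-rank greater than $q^4/(16N)=\Omega(N^{1/3})$. Once the sign-rank exceeds $6$, Proposition~\ref{prop:below} shows that the first two bounds are equalities.
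\end{proof}

\section{Nearly linear sign-rank with bounded lists}

Let $A$ be a sign matrix with row set $R$ and column set $\cX$. For $U\subseteq R$, let $\Sigma(U)$ be the simplex of probability vectors on $U$. Put $R_x^b=\{c\in R:A_{c,x}=b\}$. A \emph{row complex} is a subcomplex $K$ of $\Sigma(R)$, marked by $K_x^b=K\cap\Sigma(R_x^b)$. By Lemma~\ref{lem:width}, a row complex of dimension at most $d$ has width at most $d$.

\subsection{Reduction to rows with many common positive entries}

Let $T_r(A)$ be the row complex whose faces are the sets of rows with at least $r$ common positive columns.

\begin{lemma}\label{lem:stage}
For every $r\ge1$, we have $\LR(A)\le r+\wid(T_r(A))+1$.
\end{lemma}

\begin{proof}
Let $d=\wid(T_r(A))$ and $P=P_\cC$, where $\cC$ is the class of $A$. Let $P_0$ be the subcomplex induced by the patterns with fewer than $r$ positive examples, and let $P_1$ be induced by the other patterns. Then $P$ is a subcomplex of the join $P_0*P_1$.

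Send each vertex $\sigma$ of $P_0$ to the hypothesis that is positive exactly on the positive examples of $\sigma$, and extend linearly. Along a chain, only the positive points of the largest pattern can have a coordinate other than $-1$. We obtain a marked map $P_0\to Q^{(r-1)}$.

Send each vertex of $P_1$ to a row that labels it correctly, and extend linearly. The rows chosen along a chain are all correct on its smallest pattern, so they form a face of $T_r(A)$. We obtain marked maps $P_1\to T_r(A)\to Q^{(d)}$.

The join of the two maps sends $P$ to $Q^{(r-1)}*Q^{(d)}$, which has dimension at most $r+d$. It sends $P_x^b$ into the join of the two sets $\{y_x=b\}$. These joins are disjoint for $b=+1$ and $b=-1$. Lemmas~\ref{lem:width} and~\ref{lem:learn} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zar}]
Apply Lemma~\ref{lem:count} to the edges of a largest $K_{r,r}$-free graph, and make all other entries $-1$. Every face of $T_r(A)$ has at most $r-1$ rows, so its width is at most $r-2$. Now apply Lemma~\ref{lem:stage} and Theorem~\ref{thm:sharp}.
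\end{proof}

The graphs used for Theorem~\ref{thm:trade} may contain $K_{r,r}$, and $T_r(A)$ may have dimension of order $r^2$. We will show that its width is still at most $r-1$.

\subsection{Three bounds on width}

The first lemma is a weak form of known bounds~\cite{Zhang}, and we claim no novelty for it. The Gibbs encoding is of the kind described there. The combination of the Johnson--Lindenstrauss lemma with Kirszbraun's theorem follows Cohen, DeVore, Petrova, and Wojtaszczyk~\cite{CDPW}.

\begin{lemma}[Small matrices]\label{lem:small}
If $A$ has at most $s$ rows and at most $s$ columns, where $s\ge2$, then $\wid(\Sigma(R))=O(\log^4s)$.
\end{lemma}

\begin{proof}
Put $\beta=4\ln s$. For $\lambda\in\Sigma(R)$, let $\pi(\lambda)$ minimize
\[
\sum_{c\in R}\pi_c\ln\pi_c+\beta\,\|A^{\mathsf T}(\lambda-\pi)\|_\infty
\]
over $\pi\in\Sigma(R)$. The minimizer is unique by strict convexity, and hence continuous in $\lambda$ by compactness. The first term lies in $[-\ln s,0]$, so comparison with $\pi=\lambda$ gives
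\begin{equation}\label{eq:close}
\|A^{\mathsf T}(\lambda-\pi(\lambda))\|_\infty\le1/4.
\end{equation}
The second term equals $\max_{\|\theta\|_1\le\beta}\inp{A\theta}{\lambda-\pi}$. By the minimax theorem, $\pi(\lambda)$ minimizes $\sum_c\pi_c\ln\pi_c-\inp{A\theta}{\pi}$ for some $\theta$ with $\|\theta\|_1\le\beta$. It is therefore the distribution $\pi^\theta$ with $\pi^\theta_c\propto\exp((A\theta)_c)$.

Write $\theta$ as the mean of a random vector with values in $\{\pm\beta e_x:x\in\cX\}$. By Hoeffding's inequality and a union bound over the rows, some average $\theta'$ of $q=O(\log^3s)$ such vectors satisfies $\|A(\theta-\theta')\|_\infty\le1/20$. Then $|\ln\pi_c^\theta-\ln\pi_c^{\theta'}|\le1/10$ for all $c$. Taking square roots coordinatewise, we get
\[
\big\|\sqrt{\pi^\theta}-\sqrt{\pi^{\theta'}}\big\|_2\le e^{1/20}-1<1/16.
\]
So all vectors $\sqrt{\pi(\lambda)}$ lie within $1/16$ of a fixed set $M$ of at most $(2s)^q$ points. The Johnson--Lindenstrauss lemma gives $f\colon M\to\RR^k$, with $k=O(\log^4s)$, that multiplies every distance by a factor in $[1/2,1]$. By Kirszbraun's theorem, $f$ extends to a $1$-Lipschitz map $\RR^R\to\RR^k$.

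Let $\lambda\in\Sigma(R_x^+)$ and $\lambda'\in\Sigma(R_x^-)$. By \eqref{eq:close}, the set $R_x^+$ has mass at least $7/8$ under $\pi(\lambda)$ and at most $1/8$ under $\pi(\lambda')$. The two square-root vectors are thus at distance at least $\sqrt{7/8}-\sqrt{1/8}>1/2$. Their images under $f$ are at distance at least $\frac12(\frac12-\frac18)-\frac18>0$. Hence $\lambda\mapsto f(\sqrt{\pi(\lambda)})$, viewed as a map into a large $k$-dimensional cube, satisfies Lemma~\ref{lem:width}(ii).
\end{proof}

\begin{lemma}[Sparse columns are free]\label{lem:sparse}
Let $d\ge1$ and suppose $\wid(\Sigma(R))\le d$. This remains true after appending any number of columns, each with at most $d$ positive entries.
\end{lemma}

\begin{proof}
It suffices to append one column $x$. Take $g$ as in Lemma~\ref{lem:width}(iii) for the old columns. After a small perturbation, $g$ is Lipschitz. The face $\Sigma(R_x^+)$ has dimension at most $d-1$, so its image under any $d$ coordinates of $g$ has measure zero. After subtracting a small generic constant vector, $g$ has at most $d-1$ zero coordinates at every point of this face.

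The set of points where $d$ coordinates vanish is now compact and disjoint from $\Sigma(R_x^+)$. So there is $t\in(0,1)$ with $\lambda(R_x^+)<t$ on that set. Define $g_x(\lambda)=\lambda(R_x^+)-t$. This coordinate has the required signs, and wherever it vanishes at most $d-1$ old coordinates do.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $d\ge1$, and let $K_1,\dots,K_m$ be subcomplexes of a row complex $K$, each of width at most $d$. If every face of $K$ of dimension at least $d$ lies in exactly one $K_i$, then $\wid(K)\le d$.
\end{lemma}

\begin{proof}
For a face $U$, let $Q_U$ be the $d$-skeleton of the smallest face of $[-1,1]^\cX$ that contains the rows in $U$. It is $(d-1)$-connected, and $Q_{U'}\subseteq Q_U$ for $U'\subseteq U$. A map from a row complex to $Q^{(d)}$ is marked exactly when it sends $\Sigma(U)$ into $Q_U$ for every face $U$.

Let $S$ be the $(d-1)$-skeleton of $K$. Choose marked maps $f_0\colon S\to Q^{(d)}$ and $f_i\colon K_i\to Q^{(d)}$. We deform $f_i$ through marked maps until it agrees with $f_0$ on $K_i\cap S$. The homotopy is built on the prisms $\Sigma(U)\times[0,1]$ in order of dimension.

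If $U$ is a face of $S$, the homotopy is already prescribed on the whole boundary of the prism, with values in $Q_U$. This boundary is a sphere of dimension at most $d-1$, so the homotopy extends within $Q_U$. For any other face $U$, it is prescribed only on the bottom and the sides. We extend it by retracting the prism onto that part, and the values again lie in $Q_U$.

Distinct $K_i$ meet only inside $S$. So the deformed maps and $f_0$ together define a marked map on $K$.
\end{proof}

\subsection{Subgraphs of a random graph}

Call a graph \emph{$r$-confined} if it has no sequence of $r+2r^2$ distinct vertices in which every vertex after the first $r$ has at least $r$ neighbours among its predecessors. In other words, $r$-neighbour bootstrap percolation started from $r$ vertices adds fewer than $2r^2$ more. The property passes to subgraphs.

\begin{proposition}\label{prop:confined}
Let $r$ be larger than a suitable absolute constant. If the bipartite graph of positive entries of $A$ is $r$-confined, then $\LR(A)\le2r$.
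\end{proposition}

\begin{proof}
For a set $S$ of vertices, let $\overline S$ be its smallest superset in which no outside vertex has $r$ or more neighbours. It is obtained by adding such vertices one at a time. Hence $|S|=r$ implies $|\overline S|\le3r^2$.

Call a face $U$ of $T_r(A)$ \emph{large} if $|U|\ge r$. We claim that
\begin{equation}\label{eq:closure}
\overline S=\overline U\qquad\text{whenever $U$ is large, $S\subseteq U$, and $|S|\ge r$.}
\end{equation}
Indeed, every common positive column of $U$ has at least $r$ neighbours in $S$, and so lies in $\overline S$. There are at least $r$ such columns. Hence every row of $U$ lies in $\overline S$, which proves \eqref{eq:closure}.

For each set $W$ that is the closure of a large face, let $K_W$ be the complex generated by the large faces with closure $W$. By \eqref{eq:closure}, $|W|\le3r^2$, and every large face lies in exactly one $K_W$.

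Consider the simplex $\Sigma(W\cap R)$, which contains $K_W$. With respect to the columns in $W$, Lemma~\ref{lem:small} bounds its width by $O(\log^4r)$. This is at most $r-1$ by the choice of $r$. Every other column has at most $r-1$ positive entries in $W\cap R$, by the definition of closure. Lemma~\ref{lem:sparse} therefore gives $\wid(K_W)\le r-1$ with respect to all columns.

The large faces are exactly those of dimension at least $r-1$. So Lemma~\ref{lem:glue} gives $\wid(T_r(A))\le r-1$, and Lemma~\ref{lem:stage} gives $\LR(A)\le2r$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:trade}]
Put $r=\lfloor L/2\rfloor$, $m=2r^2$, and $p=N^{-2/(L-2)}$. Let $G$ be a random bipartite graph with $N$ vertices on each side, in which each edge is present independently with probability $p$. Since $L-2\le2r-1$, we have $p^r\le N^{-1-1/(2r-1)}$.

Take a union bound over sequences of $r+m$ vertices, and over the choice of $r$ earlier neighbours for each of the last $m$. The probability that $G$ is not $r$-confined is at most
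\[
(2N)^{r+m}\binom{r+m}{r}^{m}p^{rm}=O_r\big(N^{\,r-m/(2r-1)}\big)=o(1).
\]
With probability $1-o(1)$, the graph also has at least $pN^2/2$ edges. Fix a graph with both properties.

Assign signs to its edges by Lemma~\ref{lem:count}, and make all other entries $-1$. The positive entries of the resulting matrix $A$ form a subgraph of $G$. Proposition~\ref{prop:confined} gives $\LR(A)\le2r\le L$, while
\[
\signrk(A)>\frac{pN}{32}=\frac1{32}N^{1-2/(L-2)}.
\]

Finally, given $k$, take $L=\lfloor k/2\rfloor+1$. Theorem~\ref{thm:sharp} gives $\Ind(A)\le2L-2\le k$, and $2/(L-2)\le4/(k-3)$.
\end{proof}

\end{document}
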